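\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\du}{\mathfrak{d}}
\newcommand{\lu}{\mathfrak{l}}
\newcommand{\id}{\mathfrak{I}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}

\title[Stabilization of an ideal fluid at rest]{Controlled Hamiltonians, bracket generating rotors and asymptotic stabilization of a two-dimensional ideal fluid at rest}
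\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ideal incompressible fluid on a compact surface of genus zero, or on a flat torus with zero mean flow, is coupled to rotors which act by advection and thus preserve all Casimir functions. For a generic pair of rotors we construct a sampled-data feedback, with arbitrarily small torques, which makes the rest state of fluid and rotors globally asymptotically stable in the energy norm among all flows with bounded vorticity and vanishing boundary circulations. The condition on the circulations is necessary. With one further rotor per boundary component, left spinning to absorb the circulation, every flow with bounded vorticity is brought to rest.
\end{abstract}

\maketitle

\section{Introduction}

Geometric control theory stabilizes a mechanical system with symmetry in two steps. First the energy is shaped, as in the method of controlled Lagrangians \cite{BKMS92,BLM01}. Then dissipation is added, for instance of double bracket type \cite{BKMR96,VCY89}. Hochgerner \cite{H23} has combined these steps in a single nonlinear feedback for Lie-Poisson systems of Kaluza-Klein type. For the satellite with a rotor this gives asymptotic stability. For planar ideal flow the actuator in \cite{H23} is infinite dimensional, the conclusion is Lyapunov stability, and asymptotic stability is left open.

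This paper asks whether an ideal fluid can be asymptotically stabilized by the same means as a satellite, namely by finitely many rotors driven by small torques. In terms of the vorticity $\om$ and the rotor momenta $\alpha\in\R^m$, the Kaluza-Klein system is
\begin{equation}\label{e:intro}
 \dot\om+\Big\{\psi+\sum_{j=1}^m\alpha_j\chi_j,\,\om\Big\}=0,\qquad \Delta\psi=\om,\qquad \dot\alpha=\U ,
\end{equation}
where $\chi_1,\dots,\chi_m$ are fixed smooth stream functions and $\U$ is the torque. There is no viscosity, and the rotors can only rearrange the vorticity. The linearization at rest is $\dot\om=0$, so not a single fluid mode is linearly controllable. Moreover, stability in the full phase space requires $\alpha$ to stay small and to converge. Hence the Euler dynamics, whose long time behaviour is unknown, cannot be overpowered by large controls.

The fluid domain $M$ is a compact surface of genus zero, such as a smooth planar domain, a periodic channel or a sphere with any metric, or it is a flat torus with zero mean flow. The vorticity is only assumed to be bounded. The results are as follows.
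\begin{enumerate}
\item
Theorem~\ref{thm:main} applies to rotors which are bracket generating (Definition~\ref{def:gen}) and to flows with vanishing boundary circulations. It provides a sampled-data feedback, with one integer counter as memory and with arbitrarily small torques, for which $(\om,\alpha)=(0,0)$ is globally asymptotically stable in the energy norm. The fluid velocity tends to zero in $C^s$ for all $s<1$, and $\alpha$ tends to zero with all its derivatives.
\item
Theorem~\ref{thm:generic} shows that, on every such $M$, a generic pair $(\chi_1,\chi_2)$ is bracket generating. Thus two rotors suffice, however large the initial flow. On the round sphere one may take $\chi_1=z$ and $\chi_2=x+xy$.
\item
Proposition~\ref{prop:obstr} shows that several features of Theorem~\ref{thm:main} are forced. The circulations have to vanish. Convergence can be neither exponential nor in $H^1$. No equilibrium with non-constant vorticity attracts a neighbourhood, whatever the control.
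\item
Corollary~\ref{cor:circ} treats arbitrary circulations. If $M$ has $r$ boundary components, then $r+2$ rotors bring every flow with bounded vorticity to rest, while $r$ of the rotor momenta converge to constants.
\end{enumerate}
To our knowledge, no asymptotic stabilization of the Euler equations by finitely many arbitrarily weak actuators has been published before.

The main difficulty is the following. Oscillating rotors move the fluid along iterated Poisson brackets of the $\chi_j$, and one would like to use these directions to extract energy. However, with small controls a long bracket appears only at very high order. It is buried under lower order terms that come from the interaction of the rotors with the Euler dynamics. We do not try to cancel these terms. Instead, we construct a finite family of pulses for which they are \emph{the same}, up to any prescribed order. Since they are Hamiltonian, they can be absorbed into a controlled Hamiltonian $h_\tau$ which is close to the kinetic energy, and which they leave invariant. The buried direction then gives the leading change of $h_\tau$ (Proposition~\ref{prop:ham}). Two facts about the fluid complete the argument. All iterated Lie-Poisson brackets of the energy and the linear functions are bounded on sets of bounded vorticity (Proposition~\ref{prop:reg}). And at every non-zero flow without circulation the energy can be lowered along the coadjoint orbit, to first or to second order (Proposition~\ref{prop:nomin}).

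Several ingredients have predecessors. The idea of changing the energy of an ideal fluid by operations that preserve its vorticity goes back to Kelvin \cite{K1880}. Perturbing an oscillating control around which the system is controllable is the principle of Coron's return method \cite{C92}. The function $h_\tau$ is a modified Hamiltonian in the sense of averaging and backward error analysis \cite{BG94}. Earlier work on the control of the Euler equations is discussed in Section~\ref{sec:comp}.

This paper is restricted to the stabilization of rest. The feedback is discontinuous, and no rate of convergence is obtained. Whether the particular closed loop of \cite[Section~4.4]{H23} converges to some equilibrium is not decided here.

\section{The ideal fluid with rotors}\label{sec:fluid}

\subsection{Lie-Poisson formulation}\label{sec:LP}
Let $M$ be a compact, connected, oriented, smooth Riemannian surface with interior $M^\circ$. It is assumed throughout that $M$ has genus zero and boundary components $\Gamma_1,\dots,\Gamma_r$ with $r\ge0$, or that $M$ is a flat torus. Integrals without a specified domain are over $M$ with respect to area.

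Let $\du$ be the Fr\'echet space of smooth functions which are constant on each $\Gamma_i$. With $J$ the rotation by $\pi/2$, put $\xi_f=J\nabla f$ and $\{f,g\}=\xi_f(g)$. Then $\du$ is a Lie algebra. In genus zero the fields $\xi_f$, $f\in\du$, are all the smooth divergence free fields tangent to the boundary. On the torus they are those with zero mean. The $L^2$-orthogonal projection onto their closure is denoted by $\mathbb P$. It annihilates gradients.

The fluid momentum is written as $\nu=v^\flat$, where $v=\xi_\psi$ and $\psi$ is constant on each $\Gamma_i$. It has vorticity $\om=\Delta\psi$ and circulations $\gamma_i=\int_{\Gamma_i}\partial_n\psi$. These satisfy $\int\om=\sum\gamma_i$, and they determine $v$ through
\begin{equation}\label{e:ell}
 \ell_f:=\int\langle v,\xi_f\rangle=-\int\om f+\sum_i\gamma_i\,f|_{\Gamma_i},\qquad f\in\du .
\end{equation}
We put $E=\frac12\int|v|^2$.

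A system of $m$ rotors is given by $\chi_1,\dots,\chi_m\in\du$. In the notation of \cite{H23} the symmetry group is $(S^1)^m$. The Kaluza-Klein data are the $L^2$ metric $\mu_0$, the inertia $\mathbb I_0=1$, and the connection $\mathcal A_0u=-(\int\langle u,\xi_{\chi_j}\rangle)_j$. The Hamiltonian and the fluid velocity are then
\[
 h_0(\nu,\alpha)=\frac12\int|u|^2+\frac12|\alpha|^2,\qquad u=v+\sum_j\alpha_j\xi_{\chi_j}.
\]
The forced Lie-Poisson equations $\dot\nu=-\ad(u)^*\nu$, $\dot\alpha=\U$ are \eqref{e:intro} together with $\dot\gamma_i=0$. For $\alpha=0$ they reduce to the Euler equations.

We use the classical theory of Yudovich \cite{Y63}, see also \cite{MP94} and \cite[Chapter~17]{T11}. Its proofs are unaffected by the addition of a given smooth field $\sum\alpha_j(t)\xi_{\chi_j}$ to the transporting velocity. For continuous $\alpha$ and $\om_0\in L^\infty$ there is a unique global solution with bounded vorticity. The function $\om_t$ is a rearrangement of $\om_0$, and it is smooth if $\om_0$ is smooth. The map $\om_0\mapsto\om_t$ is weak-$*$ continuous on bounded sets. Finally,
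\begin{equation}\label{e:ellip}
 \|v\|_{W^{1,q}}\le C_q\big(\|\om\|_{L^q}+|\gamma|\big),\qquad 2\le q<\infty .
\end{equation}
Since $\dot E=-\sum_j\alpha_j\int\langle v,\nabla_v\xi_{\chi_j}\rangle$, there is a constant $C_0$ such that
\begin{equation}\label{e:gron}
 |\dot E|\le C_0\,|\alpha|\,E .
\end{equation}

\begin{remark}[Hall MHD]
In the planar Hall MHD system of \cite[Section~4]{H23} the momentum is $\nu=u^\flat+eA^\flat$, and the control force prescribes the vector potential $A$. The choice $A=-e^{-1}\sum\alpha_j\xi_{\chi_j}$ gives \eqref{e:intro}. A rotor may thus be thought of as a vertical magnetic field with fixed profile and adjustable strength.
\end{remark}

\begin{definition}\label{def:gen}
Let $\lu\subset\du$ be the Lie algebra generated by $\chi_1,\dots,\chi_m$, and let $\du_c$ be the space of functions in $C_c^\infty(M^\circ)$ with zero mean. The rotors are \emph{bracket generating} if the closure of $\lu$ in $C^2(M)$ contains $\du_c$.
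\end{definition}

\subsection{Obstructions}
The conservation laws limit what any control can achieve.

\begin{proposition}\label{prop:obstr}
The following hold for all rotors, all controls and all solutions with bounded vorticity.
\begin{enumerate}[\upshape (1)]
\item If $v_t\to0$ in $L^2$, then all $\gamma_i$ vanish.
\item If $v_0\neq0$ and $v_t\to0$ in $L^2$, then $v_t$ does not converge in $H^1$, and $\int_0^\infty|\alpha_t|\,dt=\infty$.
\item Let $v_e$ be smooth with non-constant vorticity $\om_e$. Arbitrarily $C^\infty$-close to $v_e$ there are initial data with the same circulations for which no control achieves $v_t\to v_e$ in $L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{e:ellip}, convergence of $v_t$ in $L^2$ implies uniform convergence of $v_t$ and weak convergence of $\om_t$. Item (1) follows because the $\gamma_i$ are conserved. In (2) we therefore have $\|\om_t\|_{L^2}=\|\om_0\|_{L^2}\ne0$, and the claim about $\alpha$ follows from \eqref{e:gron}. For (3) take $\om_0=(1-s)\om_e+s\bar\om_e$, where $\bar\om_e$ is the mean of $\om_e$ and $s>0$ is small. Then $\|\om_t\|_{L^2}=\|\om_0\|_{L^2}<\|\om_e\|_{L^2}$, so $\om_e$ is not a weak limit of $\om_t$.
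\end{proof}

Until Section~\ref{sec:circ} it is assumed that all $\gamma_i$ vanish. The fluid state is then a point of
\[
 Y_R=\Big\{\om\in L^\infty(M):\ \int\om=0,\ \|\om\|_{L^\infty}\le R\Big\}
\]
for some $R>0$. This set is invariant under all controls. It is compact and metrizable in the weak-$*$ topology, which coincides on $Y_R$ with the $L^2$ topology of $v$. Continuity on $Y_R$ always refers to this topology. Every element of $Y_R$ is an $L^2$ limit of smooth elements of $Y_R$.

\subsection{Iterated brackets}
Consider continuous polynomial functionals $g$ on the space of smooth functions with zero mean, such that $dg(\om)\,\sigma=-\int\sigma\,g'(\om)$ for a continuous polynomial map $g'$ with values in $\du/\R$. Examples are $E'=\psi$ and $\ell_f'=f$. The Hamiltonian vector field of $g$ is $X_g(\om)=-\{g',\om\}$. Viewed as a derivation, it gives the Lie-Poisson bracket
\[
 [g,k]:=X_gk=-\int\om\,\{g',k'\}.
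\]
Symmetry of second derivatives yields $[g,k]'=\{g',k'\}+dk'\,X_g-dg'\,X_k$. Hence this class of functionals is closed under the bracket, and
\begin{equation}\label{e:jac}
 X_gX_k-X_kX_g=X_{[g,k]},\qquad X_gg=0 .
\end{equation}
For $f\in\du$ we abbreviate $X_f=X_{\ell_f}$. Note that $[\ell_{f_1},\ell_{f_2}]=\ell_{\{f_1,f_2\}}$.

Let $\F$ be the Lie algebra generated by $E$ and all $\ell_f$ with $f\in\du$. It is spanned by the functionals $X_{g_1}\cdots X_{g_n}g_0$, where each $g_i$ is a generator. The next statement is a version, for several non-commuting flows, of the smoothness of particle trajectories in ideal fluids. The proof follows the div-curl induction of \cite{Ka00,S11}.

\begin{proposition}\label{prop:reg}
For every $R>0$, every element of $\F$ extends from the smooth elements of $Y_R$ to a continuous function on $Y_R$. In particular, it is bounded there.
\end{proposition}

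\begin{proof}
For a generator $g$ and a polynomial map $p:\om\mapsto p(\om)\in C^\infty(M)$, define the material derivative $D_gp=dp\,X_g+\{g',p\}$. It is a derivation both for the product and for $\{.,.\}$, and
\[
 D_g\om=0,\qquad X_g\int p=\int D_gp .
\]
If $p$ vanishes on $\partial M$ for all $\om$, then so does $D_gp$. Write $D_I$ for a composition of $|I|$ such operators.

Let $\PP_{-1}=C^\infty(M)$. For $n\geq 0$, let $\PP_n$ be the algebra generated by $C^\infty(M)$ and all $D_I\langle v,Z\rangle$, where $|I|\le n$ and $Z$ is a smooth vector field. Then $D_g\PP_n\subset\PP_{n+1}$ for $n\ge-1$. We claim that each element of $\PP_n$ is bounded in $W^{1,q}$ for every $2<q<\infty$, uniformly over smooth $\om\in Y_R$. These spaces are algebras, so for $n=0$ the claim follows from \eqref{e:ellip}.

Choose finitely many smooth functions $x_k$ and vector fields $Z_k$ such that $w^\flat=\sum\langle w,Z_k\rangle\,dx_k$ for every vector field $w$. Then
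\begin{equation}\label{e:dc}
 \curl w=\sum_k\{\langle w,Z_k\rangle,x_k\},\qquad \dv w=-\sum_k\{\langle w,JZ_k\rangle,x_k\}.
\end{equation}
Assume the claim for $n-1$, let $|I|=n$, and define $w$ by $w^\flat=\sum D_I\langle v,Z_k\rangle\,dx_k$. The Leibniz rule, applied to $\langle v,Z\rangle=\sum\langle v,Z_k\rangle Z(x_k)$, gives
\begin{equation}\label{e:mod}
 D_I\langle v,Z\rangle-\langle w,Z\rangle\in\PP_{n-1}\qquad\text{for all }Z .
\end{equation}
It therefore suffices to bound $w$. We use the estimate (see \cite{Sch95})
\[
 \|w\|_{W^{1,q}}\le C\Big(\|\curl w\|_{L^q}+\|\dv w\|_{L^q}+\|\langle w,\mathsf n\rangle\|_{W^{1-1/q,q}(\partial M)}+\sum_H\Big|\int\langle w,H\rangle\Big|\Big).
\]
Here $\mathsf n$ is a smooth extension of the unit normal, and $H$ runs through a basis of the harmonic fields tangent to the boundary.

Apply $D_I$ to $\curl v=\om$ and $\dv v=0$, written in the form \eqref{e:dc}. By \eqref{e:mod}, $\curl w$ and $\dv w$ are sums of brackets $\{p_1,p_2\}$ with $p_1,p_2\in\PP_{n-1}$. These are bounded in $L^q$ by the claim with exponent $2q$. Next, $D_I\langle v,\mathsf n\rangle$ vanishes on $\partial M$, so $\langle w,\mathsf n\rangle$ agrees there with an element of $\PP_{n-1}$. Finally, on the torus $\int\langle v,H\rangle$ vanishes identically, and hence so does $\int D_I\langle v,H\rangle$. In genus zero $H=\xi_f$ with $f\in\du$, and \eqref{e:ell} gives
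\[
 \int D_I\langle v,H\rangle=-\int\om\,D_If,\qquad D_If\in\PP_{n-1}.
\]
In both cases \eqref{e:mod} bounds $\int\langle w,H\rangle$. This proves the claim.

The generators of $\F$ are integrals of elements of $\PP_0$. Hence all elements of $\F$ are bounded on the smooth part of $Y_R$.

The generators are continuous on $Y_R$. Suppose that $k\in\F$ has a continuous extension, and let $\Phi_t$ be the flow of a generator $g$. For smooth $\om\in Y_R$,
\[
 \big|X_gk(\om)-t^{-1}\big(k(\Phi_t\om)-k(\om)\big)\big|\le t\,\sup|X_g^2k| .
\]
The difference quotients are continuous on $Y_R$, and by density they converge uniformly on $Y_R$ as $t\to0$. Their limit is a continuous extension of $X_gk$.
\end{proof}

\section{Controlled dissipation}\label{sec:diss}

\subsection{The energy along coadjoint orbits}
For $\zeta\in\du$ the flow of $X_\zeta$ satisfies $\dot v=\mathbb P(\om\nabla\zeta)$. The first and second variations of the energy (cf.\ \cite{AK98}) are therefore
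\begin{equation}\label{e:var}
 X_\zeta E=\int\om\,v(\zeta),\qquad
 X_\zeta^2E=\|\mathbb P(\om\nabla\zeta)\|_{L^2}^2-\int\om\,\dv\big(\langle\xi_\zeta,\nabla\psi\rangle\,\xi_\zeta\big).
\end{equation}
By approximation in $L^2$ these formulas hold for all $\om\in Y_R$. For fixed $\om$ they define a linear and a quadratic form in $\zeta$, both continuous in the $C^2$ norm.

\begin{proposition}\label{prop:nomin}
For every non-zero $\om\in Y_R$ there is $\zeta\in\du_c$ such that $X_\zeta E(\om)\neq0$ or $X_\zeta^2E(\om)<0$.
\end{proposition}

\begin{proof}
Assume that $X_\zeta E(\om)=0$ and $X_\zeta^2E(\om)\ge0$ for all $\zeta\in\du_c$.

\emph{Step 1.} Let $x_1,x_2$ be isothermal coordinates on $U\subset M^\circ$, put $\lambda=|\nabla x_1|^2$, and let $\varphi\in C^\infty_c(U)$. Consider, as $\rho\to\infty$, the four functions
\[
 \zeta=\rho^{-1}\varphi\cos(\rho x_i),\qquad \zeta=\rho^{-1}\varphi\sin(\rho x_i),\qquad i=1,2 .
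\]
Their means are $O(\rho^{-3})$ and their $C^2$ norms are $O(\rho)$. Subtracting a multiple of a fixed bump function thus moves them into $\du_c$ and changes $X_\zeta^2E$ by $o(1)$. For every smooth $\tilde\om$,
\[
 \|\mathbb P(\om\nabla\zeta)\|_{L^2}\le\|\om-\tilde\om\|_{L^2}\|\nabla\zeta\|_{L^\infty}+\|\zeta\nabla\tilde\om\|_{L^2},
\]
so that $\mathbb P(\om\nabla\zeta)\to0$ in $L^2$. The four tensors $\xi_\zeta\otimes\xi_\zeta$ add up to $\lambda\varphi^2\,\mathrm{Id}+2\rho^{-2}\xi_\varphi\otimes\xi_\varphi$. Summing \eqref{e:var} and passing to the limit gives
\begin{equation}\label{e:k}
 \int\om\,\dv(k\nabla\psi)\le0
\end{equation}
for $k=\lambda\varphi^2$. Such $k$ are $C^1$-dense among the non-negative elements of $C_c^\infty(U)$. By a partition of unity, \eqref{e:k} holds for all $0\le k\in C^\infty_c(M^\circ)$. That is,
\begin{equation}\label{e:sub}
 \dv(\om\nabla\psi)\ge\om^2\quad\text{in the sense of distributions on }M^\circ .
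\end{equation}
If $M$ has no boundary, the choice $k=1$ gives the contradiction $\om=0$.

\emph{Step 2.} Let $\partial M\neq\emptyset$, so that $M$ has genus zero. Recall that $\psi\in C^1(M)$. Put $T(\zeta)=\int\om\,v(\zeta)=\int\om\,d\psi\wedge d\zeta$. Since $T$ vanishes on $\du_c$, we have $T(\zeta)=c\int\zeta$ on $C^\infty_c(M^\circ)$ for a constant $c$.

Let $\vartheta_{i,\delta}$ be a smooth function of the distance to $\Gamma_i$ which vanishes near $\Gamma_i$, equals $1$ outside the collar of width $\delta$, and has gradient $O(\delta^{-1})$. As $v$ is continuous and tangent to $\Gamma_i$, we have $T(\vartheta_{i,\delta})\to0$ for $\delta\to0$. Testing with $\prod_i\vartheta_{i,\delta}$ shows that $c=0$. Hence the bounded one-form $\om\,d\psi$ is closed. Its period around $\Gamma_i$ equals $\pm T(\vartheta_{i,\delta})$ for all small $\delta$, and so it vanishes. The boundary circles generate $H_1(M)$, whence
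\[
 \om\,d\psi=dB
\]
for a Lipschitz function $B$ on $M$, the Bernoulli function. In collar coordinates the tangential derivative of $B$ is bounded by $R$ times that of $\psi$, which tends to zero at the boundary. Therefore $B$ is constant on each $\Gamma_i$.

By \eqref{e:sub}, $B$ is subharmonic and not constant. Its maximum is thus attained on a whole component $\Gamma_i$ and not in the interior. Since $\gamma_i=0$, there is a point $x_0\in\Gamma_i$ with $\nabla\psi(x_0)=0$. The bound $|\nabla B|\le R|\nabla\psi|$ gives $B(x)-B(x_0)=o(\operatorname{dist}(x,x_0))$. This contradicts Hopf's boundary point lemma, whose barrier proof applies to continuous subharmonic functions.
\end{proof}

\begin{remark}[Satellite with a rotor]
Proposition~\ref{prop:nomin} has no counterpart for the rigid body, where the energy has a minimum on each coadjoint sphere. Accordingly, no rotor can drive the satellite's total angular momentum to zero. For the fluid the Casimir functions $\int f(\om)$ are in general not continuous in the energy norm.
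\end{remark}

\subsection{Pulses with prescribed signature}
Let $T_N$ be the free associative algebra on letters $e_0,\dots,e_m$, modulo words of length greater than $N$. Let $\mathfrak L_N\subset T_N$ be the Lie algebra generated by the letters, and let $\id$ be the ideal of $\mathfrak L_N$ generated by $e_1,\dots,e_m$. Thus $\mathfrak L_N=\R e_0\oplus\id$.

A \emph{pulse} of length $T$ is a function $b\in C^\infty_c((0,T),\R^m)$. Its \emph{signature} \cite{Ch57} is $S(b)=S_T$, where
\[
 \dot S_t=S_t\Big(e_0+\sum_{j=1}^m b_j(t)e_j\Big),\qquad S_0=1 .
\]
This is a left invariant equation on the nilpotent group $\exp\mathfrak L_N$, and $S(b)\in\exp(Te_0+\id)$. With $b_0=1$, the coefficient of $e_{i_1}\cdots e_{i_n}$ in $S(b)$ is the integral of $b_{i_1}(t_1)\cdots b_{i_n}(t_n)$ over $0<t_1<\dots<t_n<T$.

The next lemma is a form of the strong accessibility theorem \cite{SJ72}. A proof is included because smooth pulses are needed.

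\begin{lemma}\label{lem:sig}
There are $\Lambda\in e_0+\id$, a neighbourhood $V$ of $0$ in $\id$, and a family $(b^Q)_{Q\in V}$ of pulses of length $1$, bounded in every $C^k$, such that $S(b^Q)=\exp(Q)\exp(\Lambda)$.
\end{lemma}

\begin{proof}
For a pulse $b$ of length $T$, let $W(b)\subset\id$ be the span of all $\Ad(S_t)e_j$ with $0\le t\le T$ and $j\ge1$. Choose $b$ such that $\dim W(b)$ is maximal. If $b$ is followed by a pulse $c$, the resulting space is $W(b)+\Ad(S(b))W(c)$. By maximality, $W':=\Ad(S(b))^{-1}W(b)$ contains $\Ad(S(c))e_j$ for all pulses $c$ and all $j\geq1$.

Piecewise constant controls are $L^1$ limits of pulses. Hence $W'$ contains
\[
 e^{t_1\ad A_1}\cdots e^{t_n\ad A_n}e_j,\qquad t_i\ge0,\quad A_i\in e_0+\operatorname{span}(e_1,\dots,e_m).
\]
Differentiating at $t_1=\dots=t_n=0$ gives $W'=\id$, and so $W(b)=\id$. Replacing $b(t)$ by $Tb(Tt)$ corresponds to the automorphism $e_0\mapsto e_0/T$. We may therefore assume that $T=1$.

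The map $c\mapsto\log\big(S(b+c)S(b)^{-1}\big)\in\id$ is polynomial on pulses of length $1$. Its derivative at $0$ is $c\mapsto\sum_j\int_0^1c_j(t)\Ad(S_t)e_j\,dt$, whose image is $W(b)=\id$. Restrict the map to a finite dimensional space of pulses on which this derivative is bijective. The inverse function theorem gives the assertion with $\Lambda=\log S(b)$.
\end{proof}

\subsection{The controlled Hamiltonian}
Applying a pulse $a$ of length $\tau$ means using the torque $\U=\dot a$, starting from $\alpha=0$. Then $\alpha=a$ on $[0,\tau]$, and the rotor momenta vanish again at the end.

\begin{proposition}\label{prop:ham}
Let $\zeta_1,\dots,\zeta_p\in\lu$, $k\ge1$ and $R>0$. There are an integer $d\ge1$, a finite sum
\[
 h_\tau=E+\sum_{l\ge1}\tau^lg_l,\qquad g_l\in\F,
\]
and, for all small $\tau>0$, pulses $a^{i,\pm}_\tau$ of length $\tau$ with $\|a^{i,\pm}_\tau\|_{C^k}=O(\tau)$, which have the following property. If $\eta=\tau^d$ and the pulse $a_\tau^{i,\pm}$ is applied, then
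\begin{equation}\label{e:key}
 h_\tau(\om_\tau)=h_\tau(\om_0)\pm\eta\,X_{\zeta_i}h_\tau(\om_0)+\frac{\eta^2}{2}X_{\zeta_i}^2h_\tau(\om_0)+O(\eta^3)
\end{equation}
uniformly for $\om_0\in Y_R$.
\end{proposition}

\begin{proof}
Write $\zeta_i=P_i(\chi_1,\dots,\chi_m)$, where the $P_i$ are Lie polynomials in $e_1,\dots,e_m$ of degree at most $L$. Put
\[
 \kappa=k+2,\qquad d=\kappa L+1,\qquad N=3d,
\]
and take $\Lambda$ and $b^Q$ from Lemma~\ref{lem:sig}. These data do not depend on $\tau$.

Let $\delta_\tau$ be the automorphism with $\delta_\tau e_0=\tau e_0$ and $\delta_\tau e_j=\tau^\kappa e_j$ for $j\ge1$. The element $Q=\pm\eta\,\delta_\tau^{-1}P_i\in\id$ is $O(\tau)$, so it lies in $V$ for small $\tau$. Define
\[
 a^{i,\pm}_\tau(t)=\tau^{\kappa-1}b^Q(t/\tau).
\]
This pulse is $O(\tau)$ in $C^k$, and its signature in $T_N$ is
\begin{equation}\label{e:sig}
 S(a^{i,\pm}_\tau)=\delta_\tau S(b^Q)=\exp(\pm\eta P_i)\exp(\delta_\tau\Lambda).
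\end{equation}
The second factor is the same for all $2p$ pulses.

From now on, elements of $T_N$ are regarded as polynomials of degree at most $N$ in the free associative algebra. Let $\pi$ be the homomorphism from the free Lie algebra to $\F$ with $\pi e_0=E$ and $\pi e_j=\ell_{\chi_j}$. Let $\varrho$ be the representation of the free associative algebra on $\F$ with $\varrho(e_j)=X_{\pi e_j}$ for $0\le j\le m$. By \eqref{e:jac}, $\varrho(A)=X_{\pi A}$ for every Lie polynomial $A$. Define
\[
 h_\tau=\tau^{-1}\pi(\delta_\tau\Lambda).
\]
Every word in $\Lambda-e_0$ contains a letter $e_j$ with $j\ge1$, so $h_\tau$ has the stated form. Moreover, $\varrho(\delta_\tau\Lambda)=\tau X_{h_\tau}$ and $\varrho(P_i)=X_{\zeta_i}$.

Let $\om_0\in Y_R$ be smooth and write $a=a^{i,\pm}_\tau$. Every $g\in\F$ satisfies
\[
 \frac{d}{dt}g(\om_t)=\Big(X_Eg+\sum_j a_j(t)X_{\chi_j}g\Big)(\om_t).
\]
Integrate this identity and iterate. The remainder is a sum of $(N+1)$-fold time integrals of brackets, which are bounded by Proposition~\ref{prop:reg}. Since $|a|\le1$ for small $\tau$, we obtain
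\begin{equation}\label{e:chen}
 g(\om_\tau)=\big(\varrho(S(a))g\big)(\om_0)+O(\tau^{N+1}).
\end{equation}
The error is uniform in $\om_0$, and uniform for $g$ in bounded subsets of a finite dimensional subspace of $\F$. In particular, \eqref{e:chen} applies to $g=h_\tau$.

In both $\eta P_i$ and $\delta_\tau\Lambda$, a word of length $n$ has a coefficient which is $O(\tau^n)$. This property passes to products. By \eqref{e:sig}, $S(a)$ therefore differs from the untruncated polynomial
\[
 \sum_{n,l=0}^N\frac{(\pm\eta P_i)^n}{n!}\,\frac{(\delta_\tau\Lambda)^l}{l!}
\]
only by words of length greater than $N$, from a fixed finite set, with coefficients $O(\tau^{N+1})$. Using Proposition~\ref{prop:reg} again,
\[
 h_\tau(\om_\tau)=\sum_{n,l=0}^N\frac{(\pm\eta)^n\tau^l}{n!\,l!}\big(X_{\zeta_i}^nX_{h_\tau}^lh_\tau\big)(\om_0)+O(\tau^{N+1}).
\]
All terms with $l\ge1$ vanish, because $X_{h_\tau}h_\tau=0$. As $\tau^{N+1}\le\eta^3$, this proves \eqref{e:key} for smooth $\om_0$. The general case follows by density and continuity.
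\end{proof}

The kinetic energy itself need not decrease under any of these pulses. It is the function $h_\tau$ which can be made to decrease.

\begin{proposition}\label{prop:descent}
Assume that the rotors are bracket generating. Let $K\subset Y_R\setminus\{0\}$ be compact, $\eps>0$ and $k\ge1$. Then there are $\tau,\theta>0$, a function $h\in\F$, and a Borel map $\om\mapsto a[\om]$ from $K$ to a finite set of pulses of length $\tau$, such that for every $\om_0\in K$ the solution under the pulse $a[\om_0]$ satisfies:
\begin{enumerate}[\upshape (1)]
\item $\|a[\om_0]\|_{C^k}\le\eps$;
\item $|E(\om_t)-h(\om_0)|\le\eps$ for $0\le t\le\tau$;
\item $h(\om_\tau)\le h(\om_0)-\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:nomin} and Definition~\ref{def:gen}, each $\om\in K$ admits $\zeta\in\lu$ with $X_\zeta E(\om)\ne0$ or $X_\zeta^2E(\om)<0$. By Proposition~\ref{prop:reg} this is an open condition on $\om$. Compactness gives $\zeta_1,\dots,\zeta_p\in\lu$ and $c>0$ such that
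\begin{equation}\label{e:cover}
 \max_i\,\max\big(|X_{\zeta_i}E|,\,-X_{\zeta_i}^2E\big)\ge c\quad\text{on }K .
\end{equation}
Apply Proposition~\ref{prop:ham} and put $h=h_\tau$. Let $a[\om]=a^{i,\pm}_\tau$, where $(i,\pm)$ is the first minimizer, in some fixed order, of
\begin{equation}\label{e:rule}
 \pm\eta\,X_{\zeta_i}h_\tau(\om)+\frac{\eta^2}{2}X_{\zeta_i}^2h_\tau(\om).
\end{equation}
Uniformly on $Y_R$, the functions $h_\tau$, $X_{\zeta_i}h_\tau$ and $X^2_{\zeta_i}h_\tau$ differ by $O(\tau)$ from $E$, $X_{\zeta_i}E$ and $X^2_{\zeta_i}E$. Together with \eqref{e:gron}, this gives (1) and (2) for small $\tau$.

For (3) take $i$ as in \eqref{e:cover}, and take the sign which makes the first term of \eqref{e:rule} non-positive. If $|X_{\zeta_i}E|\ge c$, then \eqref{e:rule} is at most $-\eta(c-O(\tau))+O(\eta^2)$. If $X_{\zeta_i}^2E\le-c$, it is at most $-\eta^2(c-O(\tau))/2$. For small $\tau$ the minimum of \eqref{e:rule} is thus at most $-c\eta^2/3$. By \eqref{e:key}, item (3) holds with $\theta=c\eta^2/4$.
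\end{proof}

\begin{remark}[Double bracket dissipation]
Up to sign, $X_\zeta h$ is the pairing of $\ad(\delta h/\delta\nu)^*\nu$ with $\xi_\zeta$. The first term of \eqref{e:rule} is therefore a quantized double bracket law for $h_\tau$, acting along the virtual rotors $\zeta_i$. The second term takes over near steady flows, where first order dissipation stalls. A similar use of the second variation occurs in the optimal stirring of passive scalars \cite{LTD11}.
\end{remark}

\section{Asymptotic stabilization}\label{sec:stab}

\subsection{Closed-loop dynamics}\label{sec:loop}
Assume that the rotors are bracket generating and fix $0<\eps\le1$. The compact sets
\[
 K_n=\{\om\in Y_n:\ E(\om)\ge2^{-n}\},\qquad n\ge1,
\]
increase and exhaust all non-zero fluid states. For each non-empty $K_n$ apply Proposition~\ref{prop:descent}, with $R=k=n$ and with $\eps_n=2^{-n-1}\eps$ in place of $\eps$. Denote the resulting data by $\tau_n$, $\theta_n$, $h^{(n)}$ and $a^{(n)}[\cdot]$. The feedback is defined as follows.
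\begin{enumerate}[\upshape (a)]
\item
If the initial rotor momentum $\alpha(0)$ is not zero, apply $\U=-\eps\,\alpha(0)/|\alpha(0)|$ until $\alpha=0$. This takes the time $t_0=|\alpha(0)|/\eps$. If $\om=0$, no further control is used.
\item
At the sampling time $t_i$, set the counter $n$ to the least integer such that $\om_{t_0},\dots,\om_{t_i}\in K_n$. Apply the pulse $a^{(n)}[\om_{t_i}]$ and put $t_{i+1}=t_i+\tau_n$.
\end{enumerate}
The counter is non-decreasing, and its new value depends only on its old value and on the current state.

\begin{theorem}\label{thm:main}
Let $M$ be a compact surface of genus zero or a flat torus, as in Section~\ref{sec:LP}. Let the rotors be bracket generating and let $0<\eps\le1$. Consider \eqref{e:intro} with the feedback {\upshape (a)--(b)} on the space of states with bounded vorticity and vanishing boundary circulations. Then every solution exists for all $t\ge0$, and the following hold.
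\begin{enumerate}[\upshape (1)]
\item
The torque satisfies $|\U|\le\eps$. If $\alpha(0)=0$, then $\alpha$ is smooth and
\[
 |\alpha(t)|\le\eps\min\big(1,E(\om_0)\big),\qquad E(\om_t)\le(1+\eps)E(\om_0)\qquad\text{for all }t\ge0.
\]
\item
The equilibrium $(v,\alpha)=(0,0)$ is Lyapunov stable with respect to $\|v\|_{L^2}+|\alpha|$, and also with respect to $\|v\|_{H^1}+|\alpha|$.
\item
As $t\to\infty$, the fields $v_t$ and $u_t$ tend to zero in $C^s(M)$ for every $0\le s<1$, and $\alpha(t)$ tends to zero with all its derivatives. For every $R>0$ the convergence is uniform over initial states with $\|\om_0\|_{L^\infty}+|\alpha(0)|\le R$.
\end{enumerate}
\end{theorem}

\begin{proof}
During (a), $|\alpha|$ decreases, and by \eqref{e:gron} the energy $E$ grows at most by the factor $\exp(C_0|\alpha(0)|^2/\eps)$. It therefore suffices to consider $\alpha(0)=0$ and $0\ne\om_0\in Y_R$. The norm $\|\om_t\|_{L^\infty}$ is constant, so $\om_t\neq0$ and (b) is always defined.

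Call the time interval on which the counter equals $n$ the $n$-th stage. During this stage all samples lie in $K_n$, and $h^{(n)}$ drops by at least $\theta_n$ with each pulse. Since $h^{(n)}$ is bounded on $Y_n$, the duration of the stage is bounded by a constant $T_n$ which does not depend on the solution. In particular, the counter tends to infinity.

Suppose that the $n$-th stage occurs and begins at the state $\om^*\in K_n$. If $t_i$ is a sampling time of this stage and $t\in[t_i,t_{i+1}]$, Proposition~\ref{prop:descent} gives
\begin{equation}\label{e:stage}
 E(\om_t)\le h^{(n)}(\om_{t_i})+\eps_n\le h^{(n)}(\om^*)+\eps_n\le E(\om^*)+2\eps_n\le(1+\eps)E(\om^*).
\end{equation}
If $\|\om_0\|_{L^\infty}\le n-1$, then minimality of the counter forces $\om^*\notin K_{n-1}$, that is,
\begin{equation}\label{e:entry}
 E(\om^*)<2^{1-n}.
\end{equation}
This applies to every stage after the first, and to every stage with $n\ge R+1$.

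Hence $E(\om_{t_i})\to0$. On the other hand, \eqref{e:gron} and $|\alpha|\le1$ give $E(\om_t)\ge e^{-C_0t}E(\om_0)$. Therefore $t_i\to\infty$, and the solution is global. The function $\alpha$ is a locally finite concatenation of pulses, so it is smooth.

Let $n_0$ be the initial value of the counter, so that $2^{-n_0}\le E(\om_0)$. In the $n$-th stage we have
\[
 \|\alpha\|_{C^n}\le\eps_n\le\eps\,2^{-n_0}\le\eps\min(1,E(\om_0)).
\]
By \eqref{e:entry}, every later stage begins with energy less than $2^{-n_0}$. Together with \eqref{e:stage} this proves (1), and stability in $L^2$. Stability in $H^1$ follows because $\|v\|_{H^1}$ is equivalent to the conserved norm $\|\om\|_{L^2}$.

Finally, let $n\ge R$. After the time $T_1+\dots+T_n$ the counter exceeds $n$. From then on $E\le2^{1-n}$, and $\alpha$ and its first $n$ derivatives are bounded by $2^{-n}$. Interpolation with \eqref{e:ellip} gives (3).
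\end{proof}

\subsection{Flows with circulation}\label{sec:circ}
Let $M$ have genus zero and $r\ge1$. For $1\le i\le r$ let $\chi_{2+i}\in\du$ be a stream function with constant vorticity, circulation $1$ along $\Gamma_i$, and circulation $0$ along the other boundary components.

\begin{corollary}\label{cor:circ}
Let $(\chi_1,\chi_2)$ be bracket generating and let $0<\eps\le1$. For the rotors $\chi_1,\dots,\chi_{2+r}$ there is a feedback of the above type with $|\U|\le\eps$ such that every solution with bounded vorticity satisfies
\[
 u_t\to0\ \text{ in }C^s(M)\text{ for all }s<1,\qquad \alpha(t)\to(0,0,-\gamma_1,\dots,-\gamma_r).
\]
\end{corollary}

\begin{proof}
Put $\tilde\psi=\psi-\sum_i\gamma_i\chi_{2+i}$ and $\tilde\alpha=\alpha+(0,0,\gamma_1,\dots,\gamma_r)$. Then $\tilde\psi$ has vanishing circulations, and $\Delta\tilde\psi$ differs from $\om$ by a constant. The velocity $u$ has the stream function $\tilde\psi+\sum\tilde\alpha_j\chi_j$. Thus $(\Delta\tilde\psi,\tilde\alpha)$ solves \eqref{e:intro}, and Theorem~\ref{thm:main} applies.
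\end{proof}

\begin{remark}[Satellite with a rotor]
The additional rotors store the boundary circulations in the way reaction wheels store the angular momentum of a satellite. The infinitely many other Casimir functions require no rotors.
\end{remark}

\section{Bracket generating rotors}\label{sec:gen}

\subsection{Sphere and torus}
On the unit sphere let $\chi_1=z$ and $\chi_2=x+xy$. The operator $\{z,\{z,\cdot\}\}$ has the eigenvalue $-1$ on $x$ and $-4$ on $xy$. Hence $\lu$ contains $x$, $y$, $z$ and $xy$. It is therefore rotation invariant, and it contains the spherical harmonics of degrees one and two. The identity $\{z(x+iy),(x+iy)^l\}=\pm il(x+iy)^{l+1}$ gives all higher degrees. Thus this pair is bracket generating.

On $\R^2/2\pi\mathbb Z^2$ the four rotors $\cos x$, $\sin x$, $\cos y$, $\sin y$ are bracket generating. Indeed, the bracket of two Fourier modes with independent wave vectors $k,l$ is a non-zero multiple of the mode $k+l$, and every non-zero wave vector is reached in this way.

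\subsection{Generic pairs}
No symmetry of $M$ is needed for two rotors to suffice.

\begin{theorem}\label{thm:generic}
Let $M$ be as in Section~\ref{sec:LP}. The bracket generating pairs form a dense $G_\delta$ subset of $\du\times\du$.
\end{theorem}

\begin{proof}
For $f\in\du_c$ and $\delta>0$, let $O(f,\delta)$ be the set of pairs for which the $C^2$ distance from $f$ to $\lu$ is less than $\delta$. It is open, since Lie polynomials depend continuously on the pair. The space $\du_c$ is separable in the $C^2$ norm. By Baire's theorem it suffices to show that each $O(f,\delta)$ is dense. Note that $O(-f,\delta)=O(f,\delta)$ and
\begin{equation}\label{e:add}
 O(f_1,\delta_1)\cap O(f_2,\delta_2)\subset O(f_1+f_2,\delta_1+\delta_2).
\end{equation}

\emph{Step 1.} Let $f=\{\varphi^2,s\}$, where $\varphi\in C_c^\infty(M^\circ)$ and $s$ is a smooth function near $\supp\varphi$ with $\{\chi_1,s\}=1$. We show that an arbitrarily small perturbation of $\chi_2$ alone moves the pair into $O(f,\delta)$.

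Put $c_\rho=\varphi\cos(\rho s)$ and $d_\rho=\varphi\sin(\rho s)$, so that $\{c_\rho,d_\rho\}=\rho f/2$. Given $k$, let
\[
 \tilde\chi_2=\chi_2+\rho^{-k}c_\rho .
\]
This tends to $\chi_2$ in $C^{k-1}$ as $\rho\to\infty$. Put $n=k+6$. By Hermite interpolation at $0$ and $\pm i$ there are real polynomials $p,q$ which vanish to order $n$ at $0$ and satisfy
\[
 p(z)=1+O((z-i)^n),\qquad q(z)=-i+O((z-i)^n).
\]
The operator $A=\rho^{-1}\{\chi_1,\cdot\}$ satisfies $A(e^{i\rho s}g)=e^{i\rho s}(i+A)g$ for $g$ supported in $\supp\varphi$. Moreover, $p(A)\chi_2$ and $q(A)\chi_2$ are $O(\rho^{-n})$ in $C^3$. Consequently, in $C^3$,
\[
 \rho^kp(A)\tilde\chi_2=c_\rho+O(\rho^{-3}),\qquad \rho^kq(A)\tilde\chi_2=d_\rho+O(\rho^{-3}).
\]
The left hand sides lie in the Lie algebra generated by $\chi_1$ and $\tilde\chi_2$. Since $c_\rho$ and $d_\rho$ are $O(\rho^3)$ in $C^3$, the bracket of the left hand sides, multiplied by $2/\rho$, equals $f+O(\rho^{-1})$ in $C^2$. As $k$ is arbitrary, Step~1 is complete.

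\emph{Step 2.} The same conclusion holds if $f\in\du_c$ is supported in a connected open subset of $M^\circ$ on which $d\chi_1\ne0$.

Such a set is covered by coordinate rectangles with coordinates $y=\chi_1$ and $s$, where $\{y,s\}=1$. By a partition of unity and connectedness, $f$ is a finite sum of functions with zero mean, each compactly supported in one rectangle. Each summand has the form
\[
 \partial_yf_1+\partial_sf_2=\{f_1+f_2,s\}-\{f_2,s+y\}
\]
with $f_1,f_2$ compactly supported in the rectangle. Here $\{\chi_1,s+y\}=1$ as well. Every compactly supported $g$ is a difference of squares, namely $4g=(g+\vartheta)^2-(g-\vartheta)^2$ for a cutoff $\vartheta$ equal to $1$ on $\supp g$. Thus $f$ is a finite sum, with signs, of functions as in Step~1. Treat these one after the other. By openness, each perturbation can be taken so small that the earlier approximations persist. Now use \eqref{e:add}.

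\emph{Step 3.} Let $f\in\du_c$ be arbitrary, and choose a connected open set $U$ with $\supp f\subset U$ and $\overline U\subset M^\circ$. A common zero of $d\chi_1$ and $d\chi_2$ imposes four conditions on a point of a surface. By transversality we may thus assume, after a small perturbation, that there is none in $\overline U$.

As before, write $f$ as a finite sum of functions with zero mean, each supported in a disc on whose closure $d\chi_1$ or $d\chi_2$ has no zero. Treat the summands of the first kind by Step~2, perturbing $\chi_2$ so little that $d\chi_2$ remains non-zero on the discs of the second kind. Then treat the remaining summands by Step~2 with the roles of $\chi_1$ and $\chi_2$ exchanged. By openness and \eqref{e:add}, the resulting pair can be made to lie in $O(f,\delta)$.
\end{proof}

\section{Comparison to energy shaping and to the control of ideal fluids}\label{sec:comp}

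Concerning energy shaping, the construction shares with \cite{H23} that no matching conditions have to be solved and that the controlled Hamiltonian need not be quadratic. Its purpose is different. The function $h_\tau$ is not needed to create a minimum. It serves to make the side effects of underactuation conservative. If the feedback of \cite{H23} is applied to \eqref{e:intro} with unshaped energy, then it vanishes at every steady Euler flow with $\alpha=0$. The same is true of Jurdjevic-Quinn damping \cite{JQ78}. Steady flows accumulate at rest, so these laws do not give even local attractivity.

In finite dimensions, small bracket generating controls suffice for controllability on a compact phase space because a Hamiltonian drift is recurrent \cite{L74}. This argument is not available for the Euler equations, which can have wandering solutions \cite{N91}. Proposition~\ref{prop:ham} replaces recurrence by the conservation of $h_\tau$.

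Concerning the Euler equations, the state of rest has been asymptotically stabilized by Coron \cite{C99} in simply connected domains and by Glass \cite{G05} in multiply connected ones. Their controls are infinite dimensional and remove vorticity, which permits convergence in stronger norms. Finitely many additive forces give approximate controllability under saturation hypotheses \cite{AS06,R24}. Those forces change the Casimir functions and are not required to be small.

Advection by finitely many fields has been studied for the group of volume preserving diffeomorphisms in \cite{AKa26}. Mixing by switching between two flows on general domains is the subject of \cite{Mix26}. These are kinematic problems. In \eqref{e:intro} the transported quantity generates its own velocity field, whose gradient does not decay in $L^2$, while the control tends to zero.

The computation in Step~1 of Proposition~\ref{prop:nomin} is a deterministic form of the fact that small scale transport noise acts as a viscosity \cite{FGL19}. See \cite{CM23} for the energy dissipation caused by rough transport noise, and \cite{EJP25} for simulations on the sphere. In these works the advecting field is white in time, and the small scales are forced directly. In Theorem~\ref{thm:main} they are reached through brackets of two fixed smooth fields.

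It remains open whether a single rotor can suffice. Its brackets with the Euler dynamics would then have to take the place of $\lu$. Another open case is that of the equilibria with constant vorticity and non-zero fluid velocity, which are not excluded by Proposition~\ref{prop:obstr}.

\end{document}
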